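# A Short Proof of the Time-Reversal Formula for SDEs Driven by Stable Lévy Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy-Itô Model of Yoon et al. rests on a time-reversal formula for SDEs with isotropic $\alpha$-stable noise, $1<\alpha\le 2$. In reverse time the drift acquires a fractional score, and the noise splits into a stable process and a mean-zero remainder of finite variation. We give a short proof for locally bounded measurable drifts. We assume a strong Markov solution, a continuous noise coefficient, and positive marginal densities whose gradient is locally integrable in space and time. For $\alpha<2$ a weaker fractional condition replaces the gradient. In that case one change of variables gives the backward jump rate, and Poisson thinning constructs both the stable process and the remainder. A separate elementary argument covers $\alpha=2$. We also show that some regularity of the densities is indispensable: for each $\alpha\in(1,2)$ there is a bounded drift, with a continuous positive stationary density, for which no remainder of finite variation exists.

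## 1 Introduction

A score-based generative model corrupts data with an SDE and samples by running that SDE backward [1, 2]. Yoon, Park, Kim and Lim [3] replaced Brownian noise by an isotropic $\alpha$-stable process, obtaining the Lévy-Itô Model (LIM). Their main result, Theorem 4.1 of [3], is the corresponding reverse-time SDE. They derive it from the general reversal theory of Conforti and Léonard [4].

In this paper, we prove the formula for $\alpha<2$ by counting jumps. Jumps that arrive at $y$ from $y+z$ occur at a rate proportional to $p_t(y+z)$. Hence the reversed process jumps at $p_t(y+z)/p_t(y)$ times the stable rate. Deleting the surplus jumps and supplying the missing ones produces a stable process. The corrections are summable, and their compensator is exactly the score term. This argument uses no adjoint generator, Fokker–Planck equation or entropy bound, and the drift is never differentiated.

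The printed theorem lists two hypotheses: the drift is locally bounded, and the marginals have densities. It presupposes more, since it treats the solution as a Markov process, divides by $p_t$, and integrates an expression in $\nabla p_t$ over time. Section 4.1 makes these requirements precise. If only the two listed hypotheses are imposed, the finite-variation claim is false.

Our contributions are the following.

- We prove the reverse-time SDE for all $1<\alpha\le2$ and locally bounded drifts, for a strong Markov solution with continuous noise coefficient and a well-defined score in the sense of Assumption 2. The stable process and the remainder are constructed explicitly.
- We verify these assumptions for LIM, with a continuous positive schedule and an arbitrary data distribution.
- For $1<\alpha<2$, we give a one-dimensional example showing that the regularity condition cannot simply be deleted.

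## 2 Related works

The density-ratio form of the reversed jump kernel is known. Conforti and Léonard [4] establish it for general Markov processes with jumps, building on the integration-by-parts theory of [5]. Ren, Rotskoff and Ying [6] use that theory for Feller evolution systems. The shortest derivations we know compute the reversed generator, as in Zhang and Lu [7] and Qi, Wang and Zhang [8]. The latter treat stable noise, with a drift and density smooth enough for integration by parts. After a generator has been found, the stable process and the finite-variation remainder still have to be constructed. Popov et al. [9] obtain backward SDEs with no remainder. These reproduce the marginals but are not reversals of the paths; see also [10].

Our ingredients are classical. Lemma A.2 is a flux-balance argument in the spirit of the duality of Lévy systems [11]; compare [12]. The embedding of a point process into a Poisson measure comes from [13, 14]. Lemma A.1 is the usual singular-integral form of the fractional gradient, and a related formula for the score appears in [15]. The Brownian formula is due to Anderson [1], with rigorous versions in [5, 16, 17]. Our proof of that case combines the customary integration by parts against $p_t$ with a Duhamel estimate. The counterexample starts from a complex Riesz product [18]. What we add is the direct assembly of these tools into a proof, and the counterexample.

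## 3 Background

### 3.1 Isotropic stable processes

Let $L$ be a Lévy process in $\mathbb R^d$ with $\mathbb E e^{i\xi\cdot L_t}=e^{-t|\xi|^\alpha}$. If $\alpha=2$, then $L/\sqrt2$ is a standard Brownian motion. If $1<\alpha<2$, then $L$ has Lévy measure $\nu(dz)=c|z|^{-d-\alpha}dz$, and

$$|\xi|^\alpha=\int(1-\cos\xi\cdot z)\,\nu(dz),\qquad \int(|z|^2\wedge|z|)\,\nu(dz)<\infty. \tag{1}$$

Since $\nu$ is symmetric, every bounded Borel function $\sigma$ satisfies

$$\int_0^t\sigma(u)\,dL_u=\lim_{\varepsilon\to0}\sum_{u\le t,\ |\Delta L_u|>\varepsilon}\sigma(u)\Delta L_u\quad\text{in probability.} \tag{2}$$

### 3.2 Random measures

Besides Itô's formula and Lévy's characterization of Brownian motion, we use three textbook facts [19, Chapter II, §§1 and 4]. Let $\mu$ be an integer-valued random measure whose compensator $\hat\mu$ is absolutely continuous in time.

- **(F1)** For predictable $H\ge0$ we have $\mathbb E\int H\,d\mu=\mathbb E\int H\,d\hat\mu$, and this characterizes $\hat\mu$. The jump measure of $L$ has compensator $du\,\nu(dz)$.
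- **(F2)** If $H$ is predictable and $\mathbb E\int(|H|^2\wedge|H|)\,d\hat\mu<\infty$, then $\int H\,d(\mu-\hat\mu)$ is a martingale, with second moment at most $\mathbb E\int|H|^2d\hat\mu$. If also $\int|H|\,d\hat\mu<\infty$ a.s., it is the difference of two a.s. absolutely convergent integrals.
- **(F3)** If $\hat\mu$ is deterministic, then $\mu$ is a Poisson measure relative to the filtration.

## 4 Time-Reversal of Stable-Driven SDEs

### 4.1 Forward process and fractional score

Consider

$$dX_t=b(t,X_{t-})\,dt+\sigma(t)\,dL_t,\qquad t\in[0,T]. \tag{3}$$

**Assumption 1** (Forward process). The drift $b$ is Borel and locally bounded on $[0,T]\times\mathbb R^d$, and $\sigma\ge0$ is continuous. The process $X$ is a càdlàg weak solution of (3) that is strong Markov in its filtration $(\mathcal F_t)$. Thus, for each bounded functional $F$ of $(X_v)_{v\ge t}$, there is a bounded Borel $G$ with $\mathbb E[F\mid\mathcal F_\tau]=G(\tau,X_\tau)$ for all stopping times $\tau\le t$.

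The strong Markov property is automatic when (3) is well posed in law from every starting time and point [20, Section 4.4].

Let $p_t$ be a jointly measurable density of $X_t$. Write $D=\Delta^{(\alpha-2)/2}\nabla$ for the Fourier multiplier $i|\xi|^{\alpha-2}\xi$. The fractional score of [3] is

$$S_t(x)=\frac{Dp_t(x)}{p_t(x)}.$$

Set $Q_t(x)=\int|p_t(x+z)-p_t(x)|\,|z|\,\nu(dz)$ if $\alpha<2$. If $\alpha=2$, set $Q_t=|\nabla p_t|$, using the weak gradient.

**Assumption 2** (Well-defined score). For almost every $t$, the density $p_t$ exists and is positive almost everywhere. For every ball $K$,

$$\int_0^T\sigma(t)^\alpha\int_K Q_t(x)\,dx\,dt<\infty. \tag{4}$$

For every $\alpha$, condition (4) holds if $\sigma(t)^\alpha\nabla p_t(x)$ is locally integrable on $[0,T]\times\mathbb R^d$. Indeed, for $\alpha<2$, splitting at $|z|=1$ and using (1) gives

$$\int_KQ_t\le C\big(1+\|\nabla p_t\|_{L^1(K+B_1)}\big),$$

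where $B_1$ is the unit ball. Products with $\sigma(t)$ are read as zero when $\sigma(t)=0$.

### 4.2 Reverse-time SDE

The reversed process is $Y_s=X_{(T-s)-}$, with $X_{0-}=X_0$. It is càdlàg. We abbreviate

$$\bar\sigma_s=\sigma(T-s),\qquad \bar b_s=b(T-s,Y_s),\qquad \bar S_s=S_{T-s}(Y_s).$$

**Theorem 4.1** (Time-reversal formula). *Let $1<\alpha\le2$, and let Assumptions 1 and 2 hold. On an extension of the probability space there are*

- *a filtration $(\mathcal G_s)$ to which $Y$ is adapted,*
- *an isotropic $\alpha$-stable $(\mathcal G_s)$-Lévy process $\bar L$, and*
- *a $(\mathcal G_s)$-martingale $Z$ with $Z_0=0$ and paths of finite variation,*

*such that*

$$Y_s=Y_0+\int_0^s\big(-\bar b_u+\alpha\bar\sigma_u^\alpha\bar S_u\big)\,du+\int_0^s\bar\sigma_u\,d\bar L_u+Z_s. \tag{5}$$

*In particular, $\mathbb EZ_s=0$. If $\alpha=2$, then $Z=0$. If $\alpha<2$, then $Z$ is the Lévy-type stochastic integral (8).*

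See Appendix A for $\alpha<2$ and Appendix B for $\alpha=2$. With $t=T-s$ and $\bar dt=-ds$, equation (5) is equation (3) of [3]. That paper also subtracts $X_{T-}$ from the reversed process, which leaves the increments unchanged. We evaluate the coefficients at the uncentered position.

The filtration carries the content of the theorem. In particular, it makes $\bar L$ independent of $Y_0$, which simply reversing $L$ would not do.

**Corollary 4.1** (Lévy-Itô Model). *Let $1<\alpha\le2$, and let $\beta$ be continuous on $[0,T]$ and positive on $(0,T]$. Take $b(t,x)=-\beta(t)x/\alpha$ and $\sigma=\beta^{1/\alpha}$. Then Theorem 4.1 applies for every initial distribution.*

This includes the cosine schedule of [3] for $T<1$. See Appendix C.

### 4.3 The need for regularity

**Theorem 4.2** (Existence of densities is not enough). *Let $1<\alpha<2$, $d=1$ and $\sigma\equiv1$. There is a bounded Borel drift $b(x)$ for which (3) has a stationary strong Markov solution with a continuous positive density and a bounded score, and with the following property. On no extension, and in no filtration to which $Y$ is adapted, is there a symmetric $\alpha$-stable Lévy process $\bar L$ with Lévy measure $\nu$ such that $Y-\bar L$ has a.s. finite variation on $[0,T]$.*

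In this example the drift in (5) is bounded, so (5) cannot hold with $Z$ of finite variation. The proof is in Appendix D and is not needed for Theorem 4.1.

## 5 Limitation

Theorem 4.2 shows that (4) cannot be omitted for $\alpha<2$. We do not claim that our other conventions are necessary. For $\alpha<2$, our proof only needs $\sigma$ to be bounded and Borel.

We prove the statement in the main text of [3], which specifies $Z$ through its properties. We construct $Z$ ourselves and have not compared it with the expression in their Theorem B.1. Nothing here justifies discarding $Z$ when sampling; for that question, see [9].

## 6 Conclusion

For $1<\alpha<2$ and under Assumptions 1 and 2, the reverse-time SDE behind LIM follows from one change of variables and a thinning. The fractional score is the mean rate at which the reversed jumps displace the process beyond what stable jumps would. The Brownian case follows from a short local estimate.

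## A Proof of Theorem 4.1 for $1<\alpha<2$

**Lemma A.1** (The score as an integral). *Let $p\in L^1$, and suppose that the following integral converges absolutely in $L^1_{\rm loc}$. Then*

$$\int\big(p(x+z)-p(x)\big)\,z\,\nu(dz)=\alpha Dp(x).$$

*Proof.* Differentiating (1) gives $\int(e^{i\xi\cdot z}-1)\,z\,\nu(dz)=i\alpha|\xi|^{\alpha-2}\xi$. By Fourier inversion, the identity holds for every $\phi\in C_c^\infty$. For general $p$, integrate the left side against $\phi$. By Fubini and the symmetry of $\nu$, the result is $-\alpha\int p\,D\phi=\alpha\langle Dp,\phi\rangle$. ∎

Let $J$ have an atom at $(s,\Delta Y_s/\bar\sigma_s)$ for each jump time $s$ of $Y$. Equivalently, $J$ has an atom at $(T-u,-\Delta L_u)$ for each jump of $L$ with $\sigma(u)>0$. Put

$$r_s(z)=\frac{p_{T-s}(Y_{s-}+\bar\sigma_sz)}{p_{T-s}(Y_{s-})}, \tag{6}$$

with $r_s=0$ if $\bar\sigma_s$ or the denominator vanishes. This is predictable, and $\mathbb E\,r_s(z)\le1$ for almost every $s$.

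**Lemma A.2** (Backward jump rate). *In the filtration of $Y$, the compensator of $J$ is $r_s(z)\,ds\,\nu(dz)$.*

*Proof.* Fix $a<t$, a Borel set $A$ bounded away from $0$, and a bounded functional $F\ge0$ of $(X_v)_{v\ge t}$. Let $G$ be as in Assumption 1. Below, $u$ ranges over $\{u\in[a,t):\sigma(u)>0\}$. Then

$$
\begin{aligned}
\mathbb E\Big[F\sum_u\mathbf 1_A(-\Delta L_u)\Big]
&=\mathbb E\sum_uG(u,X_u)\,\mathbf 1_A(-\Delta L_u)\\
&=\int du\int_A\nu(dz)\int G\big(u,x-\sigma(u)z\big)\,p_u(x)\,dx\\
&=\int du\int_A\nu(dz)\int G(u,y)\,p_u\big(y+\sigma(u)z\big)\,dy\\
&=\mathbb E\Big[F\int du\int_Ar_{T-u}(z)\,\nu(dz)\Big].
\end{aligned}
$$

The first equality is the strong Markov property at the finitely many jumps being counted. The second is (F1), with $X_u=X_{u-}+\sigma(u)\Delta L_u$ and the symmetry of $\nu$. The third is a translation. The fourth uses $p_u>0$ and the Markov property at time $u$.

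The functions $F\,\mathbf 1_{(T-t,T-a]}(s)\,\mathbf 1_A(z)$ generate the predictable $\sigma$-field for $Y$. A monotone class argument and (F1) finish the proof. ∎

*Proof of the theorem.*

**Step 1: completing $J$ to a Poisson measure.** Give each atom $(s_j,z_j)$ of $J$ a mark $U_j$, uniform on $(0,1)$. Take also a Poisson measure $\Pi'$ with intensity $ds\,\nu(dz)\,dv$, $v>0$. The marks and $\Pi'$ are independent of one another and of $X$. Let $(\mathcal G_s)$ be the usual augmentation of the filtration generated by $Y$, the marked atoms and $\Pi'$ up to time $s$. The independent additions do not change the compensator of $J$.

Let $\Pi$ consist of

- the points $(s_j,z_j,U_j\,r_{s_j}(z_j))$, and
- the atoms $(s,z,v)$ of $\Pi'$ with $v>r_s(z)$.

By Lemma A.2 and the uniformity of the marks, the first family has compensator $\mathbf 1_{v\le r_s(z)}\,ds\,\nu(dz)\,dv$. The second has compensator $\mathbf 1_{v>r_s(z)}\,ds\,\nu(dz)\,dv$. Almost surely no two atoms share a time. By (F3), $\Pi$ is a $(\mathcal G_s)$-Poisson measure with intensity $ds\,\nu(dz)\,dv$.

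**Step 2: the two noises.** Write $\tilde\Pi$ for the compensated measure, and put

$$k_s(z,v)=\bar\sigma_s\,z\,\big(\mathbf 1_{v\le r_s(z)}-\mathbf 1_{v\le1}\big). \tag{7}$$

Define

$$\bar L_s=\int_0^s\!\!\iint z\,\mathbf 1_{v\le1}\,d\tilde\Pi,\qquad Z_s=\int_0^s\!\!\iint k\,d\tilde\Pi. \tag{8}$$

The atoms with $v\le1$ form a Poisson measure of intensity $ds\,\nu(dz)$. So $\bar L$ is an isotropic $\alpha$-stable $(\mathcal G_s)$-Lévy process.

The difference of indicators in (7) has $dv$-integral $r_s(z)-1$, and its absolute value has $dv$-integral $|r_s(z)-1|$. Since $\mathbb E|r_s(z)-1|\le2$, (1) and (F2) show that $Z$ is a martingale.

The substitution $z'=\bar\sigma_sz$ gives

$$\int_0^T\!\!\iint|k|\,dv\,\nu(dz)\,ds=\int_0^T\sigma(t)^\alpha\,\frac{Q_t(X_t)}{p_t(X_t)}\,dt.$$

Restricted to $\{t:X_t\in K\}$, the last integral has finite expectation by (4). Since the paths of $X$ are bounded, it is finite a.s. By (F2), the same substitution and Lemma A.1,

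$$Z_s=\int_0^s\!\!\iint k\,d\Pi-\int_0^s\alpha\bar\sigma_u^\alpha\bar S_u\,du, \tag{9}$$

with both terms absolutely convergent. Thus $Z$ has finite variation.

**Step 3: adding up the jumps.** The atoms of $J$ are the atoms of $\Pi$ with $v\le r_s(z)$. Therefore

$$\int_0^s\!\!\int_{|z|>\varepsilon}\bar\sigma z\,dJ=\int_0^s\!\!\iint_{|z|>\varepsilon}\bar\sigma z\,\mathbf 1_{v\le1}\,d\Pi+\int_0^s\!\!\iint_{|z|>\varepsilon}k\,d\Pi.$$

Let $\varepsilon\to0$. By (2) and (3), the left side tends to $Y_s-Y_0+\int_0^s\bar b_u\,du$. By (2) for $\bar L$ and by (9), the right side tends to

$$\int_0^s\bar\sigma_u\,d\bar L_u+Z_s+\int_0^s\alpha\bar\sigma_u^\alpha\bar S_u\,du.$$

This proves (5) a.s. for each $s$, and hence for all $s$ by right continuity. ∎

**Remark.** Without (4), the stable process $\bar L$ and the martingale $Z$ in (8) still exist. Step 3 then gives (5), with the score term replaced by the limit in probability of $\int_0^s\int_{|z|>\varepsilon}\bar\sigma_uz\,(r_u(z)-1)\,\nu(dz)\,du$.

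## B Proof of Theorem 4.1 for $\alpha=2$

Put $N_t=\int_0^t\sigma\,dL$ and $\mathcal L_u=b(u,\cdot)\cdot\nabla+\sigma(u)^2\Delta$. Fix $R>0$ and define

$$W_{s,t}=N_t-N_s+2\int_s^t\sigma(u)^2S_u(X_u)\,\mathbf 1_{|X_u|\le R+2}\,du.$$

By (3), this is a functional of $(X_v)_{s\le v\le t}$. It is continuous in $(s,t)$, and $\sup|W|$ is integrable by (4) and Doob's inequality. Hence

$$\omega(h):=\sup_{0\le t-s\le h}\mathbb E|W_{s,t}|\longrightarrow0\qquad(h\to0).$$

In Steps 1 and 2 we work one coordinate at a time.

**Step 1: a local estimate.** Let $I$ be a compact interval on which $\sigma>0$. For $s<t$ in $I$, set

$$m_\rho(s,t)=\mathbb E\big[\,|\mathbb E(W_{s,t}\mid X_t)|\;\mathbf 1_{|X_t|\le\rho}\big].$$

We claim that, with $C$ independent of $s$ and $t$,

$$m_R(s,t)\le C\,(t-s)\,\omega(t-s). \tag{10}$$

Let $\phi\in C^{1,2}$ vanish for $|x|\ge R+2$. By Itô's product rule,

$$W_{s,t}\phi(t,X_t)-\int_s^tW_{s,u}(\partial_u+\mathcal L_u)\phi(u,X_u)\,du-2\int_s^t\sigma(u)^2(\phi S_u+\nabla\phi)(u,X_u)\,du$$

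is a local martingale in $t$. It is dominated by an integrable variable, so it has mean zero. The last integral also has mean zero, because $\int\nabla(\phi p_u)\,dx=0$. Thus

$$\mathbb E[W_{s,t}\phi(t,X_t)]=\int_s^t\mathbb E\big[W_{s,u}(\partial_u+\mathcal L_u)\phi(u,X_u)\big]\,du. \tag{11}$$

For $\rho\in\{R,R+1\}$, choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|x|\le\rho$ and $0$ on $|x|\ge\rho+1$. For $g\in C_c^\infty$ with $|g|\le1$, put $g_u(x)=\mathbb E\,g(x+N_t-N_u)$. This Gaussian convolution satisfies

$$(\partial_u+\sigma^2\Delta)g_u=0,\qquad |g_u|\le1,\qquad |\nabla g_u|\le C(t-u)^{-1/2}.$$

For $\phi=\chi g_u$, local boundedness of $b$ gives

$$|(\partial_u+\mathcal L_u)\phi|=\big|g_u\mathcal L_u\chi+(\chi b+2\sigma^2\nabla\chi)\cdot\nabla g_u\big|\le C(t-u)^{-1/2}\,\mathbf 1_{|x|\le\rho+1}.$$

Condition on $X_u$ in (11) and take the supremum over $g$. We obtain

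$$m_\rho(s,t)\le C\int_s^t(t-u)^{-1/2}\,m_{\rho+1}(s,u)\,du.$$

Apply this twice, using $\int_v^t(t-u)^{-1/2}(u-v)^{-1/2}du=\pi$. The result is $m_R(s,t)\le C\int_s^tm_{R+2}(s,v)\,dv$, which implies (10).

**Step 2: summing the estimate.** Let $\theta=\sup\{u:|X_u|>R\}$, with $\sup\emptyset=0$. Let $F$ be a bounded functional of $(X_v)_{v\ge t}$. We claim that, for every $a<t$,

$$\mathbb E[F\,W_{a\vee\theta,\,t\vee\theta}]=0. \tag{12}$$

First suppose that $\sigma>0$ on $[a,t]$. Take a partition $(t_i)$ of $[a,t]$ with mesh $h$, and put $A_u=\{\sup_{[u,T]}|X|\le R\}$. The Markov property at $t_{i+1}$ and (10) give

$$\Big|\mathbb E\Big[F\sum_i\mathbf 1_{A_{t_{i+1}}}W_{t_i,t_{i+1}}\Big]\Big|\le\|F\|_\infty\sum_im_R(t_i,t_{i+1})\le C\omega(h).$$

The events $A_u$ increase with $u$, hold for $u>\theta$, and fail for $u<\theta$. So the sum telescopes, is bounded by $\sup|W|$, and tends to $W_{a\vee\theta,t\vee\theta}$. Dominated convergence proves (12) in this case.

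In general, exhaust $[a,t]\cap\{\sigma>0\}$ by finite unions $O$ of disjoint compact intervals, and add (12) over those intervals. By Doob's inequality and (4), the supremum of $|\int_0^{\cdot}\mathbf 1_{[a,t]\setminus O}(u)\,dW_{0,u}|$ tends to $0$ in $L^1$. This proves (12).

**Step 3: identifying the noise.** Define

$$M_s=Y_s-Y_0+\int_0^s\big(\bar b_u-2\bar\sigma_u^2\bar S_u\big)\,du.$$

The integral is finite a.s. by (4) and boundedness of the paths. The time $T-\theta$ is the first time $|Y|$ exceeds $R$, capped at $T$. Stopped there, $M_s$ equals $-W_{(T-s)\vee\theta,T}$, which is a martingale in the filtration of $Y$ by (12).

Letting $R\to\infty$ shows that $M$ is a continuous local martingale. Sums of products of increments are unchanged by reversal, so $\langle M^i,M^j\rangle_s=2\delta_{ij}\int_0^s\bar\sigma_u^2\,du$. Adjoin an independent copy $L'$ of $L$ to the filtration, and set

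$$\bar L_s=\int_0^s\mathbf 1_{\bar\sigma_u>0}\,\bar\sigma_u^{-1}\,dM_u+\int_0^s\mathbf 1_{\bar\sigma_u=0}\,dL'_u.$$

By Lévy's characterization, $\bar L/\sqrt2$ is a Brownian motion in the enlarged filtration. Moreover $M=\int\bar\sigma\,d\bar L$, which is (5) with $Z=0$. ∎

## C Proof of Corollary 4.1

The equation is linear, so it is well posed and Assumption 1 holds. Put $\tau(t)=\int_0^t\beta$ and $\gamma=(1-e^{-\tau})^{1/\alpha}$. Solving the equation shows that $X_t$ has the law of $e^{-\tau(t)/\alpha}X_0+\gamma(t)L_1'$, where $L_1'$ is an independent copy of $L_1$.

The stable density is positive and has an integrable gradient. Hence $p_t>0$ and $\|\nabla p_t\|_1\le C/\gamma(t)$ for $t>0$. Since $\alpha>1$,

$$\int_0^T\beta(t)\,\|\nabla p_t\|_1\,dt\le C\int_0^{\tau(T)}(1-e^{-u})^{-1/\alpha}\,du<\infty.$$

This gives Assumption 2. ∎

## D Proof of Theorem 4.2

**Step 1: a rough function with bounded fractional gradient.** Put $n_k=8^k$, $P_0=1$ and

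$$P_k(x)=\prod_{j=1}^k\big(1+ij^{-1}\cos n_jx\big),\qquad\text{so that}\quad 1\le|P_k|\le C.$$

The frequencies of $P_k-P_{k-1}=ik^{-1}\cos(n_kx)P_{k-1}$ satisfy $\frac67n_k\le|\xi|\le\frac87n_k$. Let $u_k$ be the trigonometric polynomial with these frequencies and $Du_k=P_k-P_{k-1}$.

On this range of frequencies, $D^{-1}$ is convolution with a kernel of $L^1$ norm $O(n_k^{1-\alpha})$. So $u=\sum_ku_k$ converges uniformly. The images of its partial sums under $D$ are $P_n-1$, which are uniformly bounded.

Choose a Schwartz function $\psi$ such that $\int e^{i\xi z}\psi(z)\,dz$ is supported in $[\frac12,2]$ and equals $i\xi^{\alpha-1}$ on $[\frac67,\frac87]$. Define

$$T_kf(x)=n_k^\alpha\int\big(f(x+z)-f(x)\big)\,\psi(n_kz)\,dz.$$

Comparing frequencies gives $T_ku=\frac{i}{2k}e^{in_kx}P_{k-1}$. Thus $\sum_k|T_ku|=\infty$ everywhere. For one of $w=\operatorname{Re}u$ and $w=\operatorname{Im}u$, it follows that $\sum_k|T_kw|=\infty$ on a set $E$ of positive measure.

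**Step 2: the stationary process.** Let $q=(1+x^2)^{-\alpha/2}$ and $p=c_0\,q\,(1+\varepsilon w)$. Here $\varepsilon>0$ satisfies $\varepsilon\|w\|_\infty\le\frac12$, and $c_0$ makes $p$ a probability density. Since $q$ is Lipschitz,

$$T_kp=c_0\varepsilon\,q\,T_kw+O(n_k^{\alpha-2}).$$

Hence $\sum_k|T_kp|=\infty$ on $E$.

For a trigonometric polynomial $v$, Lemma A.1 and the Fourier identity in its proof give

$$\alpha D(qv)(x)=\alpha q(x)Dv(x)+\int\big(q(x+z)-q(x)\big)\,v(x+z)\,z\,\nu(dz).$$

The last integral is bounded by $C\|v\|_\infty q(x)$. For $|z|\le(1+|x|)/2$, use $|q(x+z)-q(x)|\le C|z|\,q(x)/(1+|x|)$. On the complement, use $q\in L^1$ and $|z|^{-\alpha}\le Cq(x)$ for the term $q(x+z)$, and integrability of $|z|^{-\alpha}$ at infinity for the term $q(x)$.

Apply this to the partial sums of $1+\varepsilon w$ and pass to the distributional limit. We obtain $|Dp|\le Cp$. Thus $b:=Dp/p$ is bounded and equals the score. Also $(bp)'=-(-\Delta)^{\alpha/2}p$, which is the stationary forward equation.

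For $1<\alpha<2$ and bounded Borel $b$, the equation $dX=b(X)\,dt+dL$ has a unique weak solution from every starting point [21]. It is therefore strong Markov. Start it with law $p$, and let $\kappa_t$ be the density of $L_t$. Both its marginal laws and the constant family $p$ satisfy Duhamel's equation

$$\mu_t=\kappa_t*p-\int_0^t\kappa_{t-s}'*(b\mu_s)\,ds.$$

The function $\|\kappa_t'\|_1=Ct^{-1/\alpha}$ is integrable at $0$. Gronwall's inequality in total variation shows that every marginal equals $p$.

**Step 3: no remainder of finite variation.** Suppose that $\bar L$ exists as in the statement. Put

$$h_k(z)=n_k^{-1}\Psi(n_kz),\qquad \Psi(z)=c^{-1}|z|^{1+\alpha}\psi(z).$$

Since $|\Psi'(z)|\le C(|z|\wedge|z|^{-1})$ and $n_k=8^k$, we have $\sum_k|h_k'|\le C$ and $\sum_k|h_k(z)|\le C(|z|\wedge1)$. Each $h_k$ is $\nu$-integrable, and by (6),

$$\int h_k(z)\,\big(r_s(z)-1\big)\,\nu(dz)=\frac{T_kp}{p}(Y_{s-}).$$

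Choose a Borel function $e_k$ of modulus one with $e_kT_kp=|T_kp|$, and put $H_n(s,z)=\sum_{k\le n}e_k(Y_{s-})h_k(z)$. Lemma A.2 did not use (4), so it applies here. Compensate the jumps of $Y$ in its own filtration, and those of $\bar L$ in the given one:

$$\sum_{s\le T}\big[H_n(s,\Delta Y_s)-H_n(s,\Delta\bar L_s)\big]=\int_0^T\sum_{k\le n}\frac{|T_kp|}{p}(Y_s)\,ds+M_n-M_n'.$$

By (F2) and $\mathbb E\,r_s(z)\le1$, the compensated sums $M_n$ and $M_n'$ are bounded in $L^2$, uniformly in $n$. Since $H_n$ is uniformly Lipschitz in $z$, the left side is at most $C$ times the variation of $Y-\bar L$ in absolute value. The integral on the right is therefore bounded in probability.

However, that integral increases to infinity whenever $Y$ spends positive time in $E$. This event has positive probability, because $\int_Ep>0$. This is a contradiction. ∎
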